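\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\width}{\operatorname{width}}
\newcommand{\size}{\operatorname{size}}

\title{The Cost of Prefix Control in Concurrent Zero Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We close the gap in the round complexity of black-box concurrent zero knowledge. Under standard assumptions, any $\omega(\log n)$ number of rounds suffices for $\NP$, while the known lower bound is $\Omega(\log n/\log\log n)$. We prove that only languages in $\BPP$ have $O(\log n)$-round proofs or arguments with a black-box simulator that is polynomial in the input length and the number of sessions. If the degree of that polynomial may depend on the session bound, we still exclude $o(\log n)$ rounds. The proof treats the simulator as an algorithm with local reset on a prefix tree and shows that every small query tree contains a session that could have been played without any reset.
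\end{abstract}

\section{Introduction}
\label{sec:intro}

A protocol is concurrent zero knowledge if a verifier learns nothing even when it interleaves many sessions with the prover \cite{DNS}. The usual way to prove this is to give a black-box simulator, which produces the verifier's view by rewinding it. Prabhakaran, Rosen, and Sahai showed that any $\omega(\log n)$ number of rounds is enough for such a simulator to exist for all of $\NP$ \cite{PRS}. Canetti, Kilian, Petrank, and Rosen showed that $o(\log n/\log\log n)$ rounds are not enough for any language outside $\BPP$ \cite{CKPR}. To our knowledge, neither bound has been improved since 2002. We show that the upper bound is the right one.

It helps to picture a simulator that completes one $k$-round session after trying $d_i$ different messages in round $i$. A cheating prover has only one try per round. It can still run the simulator in its head, guess in each round which try will be kept, and pretend that the verifier refused to answer the others. All its guesses are right with probability about $1/(d_1\cdots d_k)$. For a hard language, soundness therefore forces this product to be large in every session that the simulator completes, including sessions on branches it later discards. The question is how large a tree must be if all of these products are large.

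We take this viewpoint from Rege's study of autoregressive generators \cite{Rege}. That paper separates root-start rollouts from local reset, under which a learner may return to any prefix it has built. It explains the gap between them by the probability that a rollout reaches a given prefix. In our setting, soundness is a guarantee against root-start access to the verifier, and simulation is a use of local reset. We use reachability in the converse direction: a local-reset algorithm with few queries must leave some session that a single rollout can follow with noticeable probability.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Simulator for $N=n^a$ sessions & Excluded in \cite{CKPR} & Excluded here & Achieved in \cite{PRS}\\
\midrule
Time $N^b$, one $b$ for all $a$ & $o(\log n/\log\log n)$ & $O(\log n)$ & $\omega(\log n)$\\
Time $N^b$, $b$ depends on $a$ & $o(\log n/\log\log n)$ & $o(\log n)$ & $\omega(\log n)$\\
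\bottomrule
\end{tabular}
\caption{Numbers of rounds for black-box concurrent zero knowledge. The exclusions hold for every language outside $\BPP$. The construction is for $\NP$ and assumes perfectly hiding commitments.}
\label{tab:rounds}
\end{table}

The argument has three steps. First, we schedule sessions so that the waiting time at least halves from each round to the next, and we include every schedule of this kind. We prove that a small tree has a path and a schedule along which the product above is small. Second, we build a verifier that runs many copies of each schedule with different abort rates. On such a path, some copy is answered along that path and nowhere else, so a cheating prover can play it against a real verifier. Third, we deduce that simulating $N$ sessions of a $k$-round protocol for a language outside $\BPP$ with $N^b$ queries requires
\[
b+1>\frac{\log N}{600\,k}
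\]
for infinitely many input lengths. Both exclusions in Table~\ref{tab:rounds} follow.

The aborting verifier and the reduction to soundness descend from earlier lower bounds \cite{GK,KPR,Rosen,CKPR,CPT}. The main new ingredients are the family of schedules and the theorem about trees, which together replace the recursive schedule used for concurrent lower bounds.

Section~\ref{sec:setup} fixes definitions. Sections~\ref{sec:narrow}, \ref{sec:rollout}, and~\ref{sec:czk} carry out the three steps, and Section~\ref{sec:related} discusses earlier work. Complete proofs are in the appendices. The lower bound uses no cryptographic assumption.

\section{Setup}
\label{sec:setup}

\subsection{Interactive arguments}

Logarithms are in base two, and $[m]=\{1,\dots,m\}$. Let $(P,V)$ be a protocol with common input $x$ of length $n$. The verifier runs in polynomial time and has private coins $\omega$. The protocol has $k=k(n)\ge1$ rounds if its messages are
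\[
v_0,\ m_1,\ v_1,\ m_2,\ \dots,\ v_{k-1},\ m_k,
\qquad v_i=V_\omega(m_1,\dots,m_i),
\]
where the prover sends the $m_i$. We write $V_\omega(m_1,\dots,m_k)\in\{\mathsf{accept},\mathsf{reject}\}$ for the final decision. Messages have a fixed polynomial length, and $k(n)$ is computable in time polynomial in $n$. Counting messages instead of rounds changes $k$ by a constant factor.

The protocol is an \emph{argument} for $L$ if two conditions hold. On $x\in L$, the honest prover, given a witness if it needs one, is rejected with negligible probability. On $x\notin L$, every probabilistic polynomial-time prover is accepted with negligible probability. Interactive proofs with negligible error are a special case.

\subsection{Concurrent verifiers and black-box simulation}

An \emph{$N$-session verifier} $V^*$ is a deterministic circuit that interacts with at most $N$ independent copies of $P(x)$. It chooses which copy to address next, and that copy replies at once. It may abandon a session or halt altogether. A query to $V^*$ is a sequence of prover messages, and the answer is the next message of $V^*$. As usual, the simulator is not charged for the oracle's own computation.

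\begin{definition}
\label{def:sim}
A probabilistic oracle machine $S$ is a \emph{black-box simulator for $N(n)$ sessions with query bound $q(n)$} if there is a polynomial $r$ with the following property. For every polynomial $\sigma$, all sufficiently large $n$, all $x\in L$ of length $n$, and all $N(n)$-session verifiers $V^*$ of size at most $\sigma(n)$:
\begin{enumerate}
\item in expectation, $S^{V^*}(x)$ takes at most $r(n)$ steps and makes at most $q(n)$ queries;
\item no circuit of size at most $\sigma(n)$ distinguishes its output from the transcript of the real interaction with advantage more than $1/6$.
\end{enumerate}
\end{definition}

The usual requirement of negligible advantage against nonuniform verifiers and distinguishers implies the second condition. Allowing constant advantage and expected running time only strengthens a lower bound.

We call a protocol \emph{black-box concurrent zero knowledge} if there is a constant $b$ such that, for every integer $a\ge1$, it has a black-box simulator for $N=n^a$ sessions with query bound $N^b$. This holds whenever the simulation time is a fixed polynomial in $n$ and $N$. A weaker definition lets $b$ depend on $a$. We treat both.

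\subsection{Prefix trees and verifier access}

Our verifier will follow a clock. At time $t$ it sends a possibly empty batch of messages, each to a different session. The batch is determined by the replies to earlier batches. We regard the tuple of replies to this batch as one token $y_{t+1}$. The state at time $t$ is then a prefix $p=(y_1,\dots,y_t)$ of depth $|p|=t$. For $j\le t$, write $p_{\le j}=(y_1,\dots,y_j)$.

A \emph{tree} $\cT$ is a finite prefix-closed set of token sequences. A node $w\in\cT$ \emph{reaches depth $t$} if some node of $\cT$ of depth $t$ extends $w$. Every node extends itself. The tree reaches depth $t$ if its root does.

A query can be answered by walking down from the root one token at a time. The prefixes visited in this way form a tree, grown under the local-reset discipline of \cite{Rege}. A prover that talks to a real verifier sees only one path.

\section{Small trees have narrow paths}
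\label{sec:narrow}

This section is purely combinatorial. Fix integers $1\le k\le h$ and put $T:=2^h$.

\begin{definition}
\label{def:timetable}
A \emph{timetable} is a tuple of integers $\tau=(t_0,\dots,t_k)$ with $0\le t_0<\dots<t_k<T$ whose gaps $t_1-t_0,\dots,t_k-t_{k-1}$ are strictly decreasing powers of two. Its \emph{gate depths} are
\[
a_0:=t_0,\qquad a_i:=t_{i-1}+1\quad(1\le i\le k).
\]
\end{definition}

A timetable is determined by $t_0$ and a subset of $\{1,2,4,\dots,2^{h-1}\}$, so there are at most $4^h$ timetables. Note that $a_0<a_1<\dots<a_k$ and $a_i\le t_i$.

In a session with timetable $\tau$, the verifier sends $v_i$ at time $t_i$ and decides at time $t_k$. The prover's message $m_i$ is part of token number $a_i$, but the reaction to it appears only at time $t_i$. A rewinding of round $i$ is therefore useless unless it is carried on to depth $t_i$.

\begin{definition}
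\label{def:width}
Let $\cT$ be a tree, $\tau$ a timetable, and $z\in\cT$ a node of depth $t_k$. For $i\in[k]$, the set of \emph{attempts at round $i$} is
\[
A_i(z,\tau):=\{w\in\cT:\ |w|=a_i,\ w\text{ extends }z_{\le a_{i-1}},\ w\text{ reaches depth }t_i\}.
\]
The \emph{width} of $(z,\tau)$ is $\width(z,\tau):=\prod_{i=1}^k|A_i(z,\tau)|$.
\end{definition}

The set $A_i(z,\tau)$ always contains $z_{\le a_i}$. Width is an inverse reachability: a rollout that starts at $z_{\le t_0}$ and picks a uniform attempt in each round agrees with $z$ in all $k$ rounds with probability $1/\width(z,\tau)$.

\begin{theorem}
\label{thm:narrow}
Let $\cT$ be a tree that reaches depth $T$ and has fewer than $2^{h(h-k)/(4k)}$ nodes. Then there are a timetable $\tau$ and a non-leaf node $z\in\cT$ of depth $t_k$ with $\width(z,\tau)\le2^h$.
\end{theorem}

The difficulty is that attempts in different rounds need not multiply the size of the tree. An attempt at round $i$ may end at depth $t_i$ and contain no part of round $i+1$. We handle this by choosing the timetable after seeing the tree. Algorithm~\ref{alg:descent} finds a length $\ell$ such that the number of branches surviving for $\ell/2$ steps is not much larger than the number surviving for $\ell$ steps. It spends $\ell/2$ steps on the current round and fits all later rounds into the other half. A controlled fraction of the attempts then have room for the rest of the session.

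\begin{algorithm}[ht]
\caption{Descending a tree that reaches depth $T$}
\label{alg:descent}
\begin{algorithmic}[1]
\STATE Set $\gamma:=h/(2k)$, $u_0:=$ the root, $\theta_0:=0$, and $R_0:=T$
\FOR{$j=0,1,2,\dots$}
\STATE For $\ell\in\{1,2,4,\dots,R_j\}$, let $W_j(\ell)$ be the set of nodes of depth $\theta_j+1$ that extend $u_j$ and reach depth $\theta_j+\ell$
\STATE Choose $\ell_j$ among these values to maximize $|W_j(\ell)|\,\ell^\gamma$, and set $d_j:=|W_j(\ell_j)|$
\STATE If $\ell_j=1$, set $J:=j$ and stop
\STATE Let $u_{j+1}$ be a node of $W_j(\ell_j)$ with the smallest subtree
\STATE Set $R_{j+1}:=\ell_j/2$ and $\theta_{j+1}:=\theta_j+\ell_j/2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The tree has at least $\prod_j d_j$ nodes. If the descent is short, it skipped many scales, and the choice of $\ell_j$ makes the product large. If it is long, it contains many timetables one after another, and the product is large unless one of them has small width. Appendix~\ref{app:narrow} gives the calculation.

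\section{From local reset to a single rollout}
\label{sec:rollout}

We now build a verifier against which a path of small width yields a cheating prover. Assume $h\ge10$ and $1\le k\le h$.

A \emph{session} is a triple $s=(\tau,e,c)$. Here $\tau$ is a timetable, $e=(e_1,\dots,e_k)$ is a vector of positive integers with sum at most $3h$, and $c\in[2^{7h}]$ is a copy number. The partial sums of $e$ form a subset of $[3h]$ that determines $e$. Hence the number of sessions is at most
\[
2^{2h}\cdot2^{3h}\cdot2^{7h}=2^{12h}.
\]

The verifier $V_f^*$ is specified by a function $f$ on prefixes. For every session $s$, the value $f(p)$ lists a coin string $\omega(p,s)$ for $V$ and a string $g(p,s)\in\{0,1\}^{3h}$.

\begin{definition}
\label{def:active}
Fix a session $s=(\tau,e,c)$. For $i\in[k]$ and a prefix $w$ of depth $a_i$, \emph{gate $i$ is open at $w$} if the first $e_i$ bits of $g(w,s)$ are zero. For $0\le i\le k$, the session is \emph{active in round $i$ at $p$} if $|p|=t_i$ and gate $j$ is open at $p_{\le a_j}$ for every $1\le j\le i$.
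\end{definition}

\begin{algorithm}[ht]
\caption{One step of $V_f^*$ at a prefix $p$}
\label{alg:verifier}
\begin{algorithmic}[1]
\STATE If $|p|=T$, finish
\FOR{each session $s$ that is active at $p$, in round $i$ say}
\STATE Read its replies $m_1,\dots,m_i$ from tokens $a_1,\dots,a_i$ of $p$
\STATE Compute its value $V_{\omega(p_{\le t_0},s)}(m_1,\dots,m_i)$
\ENDFOR
\STATE If a session active in round $k$ has value $\mathsf{reject}$, halt the whole interaction
\STATE Send the values of the sessions active in rounds below $k$, in a fixed order
\STATE Append the tuple of replies to $p$ as the next token
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:verifier} defines $V_f^*$. A session active in round $i$ was active in all earlier rounds at the corresponding ancestors, so the replies in line 3 exist. A session that meets a closed gate is abandoned on that branch.

To answer a query, we run Algorithm~\ref{alg:verifier} repeatedly from the root, taking the replies from the query. The walk ends when $V_f^*$ halts, finishes, or needs a reply that the query does not supply. Malformed queries receive the answer $\bot$. Each walk visits at most $T+1$ prefixes and evaluates $f$ only there. The \emph{query tree} of an oracle algorithm is the set of all prefixes visited in answering its queries. A prefix at which $V_f^*$ halts is a leaf of this tree.

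\begin{definition}
\label{def:isolated}
Let $\cT$ be the query tree, and let $z\in\cT$ have depth $t_k$. A session with timetable $\tau$ is \emph{isolated along $z$} if, for every $i\in[k]$, its gate $i$ is open at $z_{\le a_i}$ and closed at every other node of $A_i(z,\tau)$.
\end{definition}

However often an isolated session is rewound, the copy of $V$ behind it sees only one conversation. The vector $e$ matches the abort rate of each round to the number of attempts in that round. As a result, the probability of isolation is controlled by the product of the $|A_i|$, even when they are very unequal. With $2^{7h}$ copies, it is very likely that every pair of width at most $2^h$ has an isolated session. Combining this with Theorem~\ref{thm:narrow} gives the reduction.

\begin{theorem}
\label{thm:rollout}
Let $Q<2^{h(h-k)/(4k)}$ be a power of two. Let $\cA$ be a probabilistic oracle algorithm whose query tree against $V_f^*$ has at most $Q$ nodes for every $f$. Let $\pi(x)$ be the probability that this tree reaches depth $T$ on input $x$, when $f$ is uniformly random. Then there is a prover $P^*$ that takes part in one execution with the honest verifier and satisfies
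\[
\Pr[V\text{ accepts }x]\ \ge\ \frac{\pi(x)-2^{-h}}{Q\,2^{12h}}.
\]
Its running time is polynomial in $n$, $Q$, $2^h$, and the worst-case running time of $\cA$.
\end{theorem}

On false statements, soundness therefore keeps every efficient algorithm with a small query tree from reaching depth $T$. On true statements the honest prover reaches that depth, so a simulator must reach it too.

\section{Implications for concurrent zero knowledge}
\label{sec:czk}

Running the simulator and checking the depth of its query tree now decides the language.

\begin{theorem}
\label{thm:main}
Let $(P,V)$ be a $k$-round argument for $L$, and let $b\ge1$ be an integer. Let $N(n)$ be polynomially bounded, computable in time polynomial in $n$, and tending to infinity. Suppose that the protocol has a black-box simulator for $N$ sessions with query bound $N^b$, and that
\[
k(n)\le\frac{\log N(n)}{600\,(b+1)}
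\]
for all sufficiently large $n$. Then $L\in\BPP$.
\end{theorem}

The two exclusions in Table~\ref{tab:rounds} come from two choices of $N$.

\begin{corollary}
\label{cor:rounds}
Let $L\notin\BPP$.
\begin{enumerate}
\item No $O(\log n)$-round argument for $L$ is black-box concurrent zero knowledge.
\item No $o(\log n)$-round argument for $L$ has a black-box simulator even for $n$ sessions, whatever its polynomial running time.
\end{enumerate}
\end{corollary}

The matching upper bound is the following theorem of Prabhakaran, Rosen, and Sahai \cite{PRS}. Suppose that two-message perfectly hiding commitment schemes exist, and let $\alpha(n)\le\log n$ be efficiently computable and tend to infinity. Then every language in $\NP$ has an $O(\alpha(n)\log n)$-round concurrent zero-knowledge proof with a black-box simulator whose running time is a fixed polynomial in $n$ and the number of sessions.

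\begin{corollary}
\label{cor:tight}
Suppose that two-message perfectly hiding commitment schemes exist, and let $L$ be $\NP$-complete. Then $L$ has a black-box concurrent zero-knowledge proof with $O(\alpha(n)\log n)$ rounds for every $\alpha$ as above. It has no such proof or argument with $O(\log n)$ rounds.
\end{corollary}

Under the weaker definition, in which $b$ may depend on $a$, we do not decide the boundary case $k=\Theta(\log n)$. Theorem~\ref{thm:main} shows that in this case $b$ would have to grow at least linearly in $a$.

\section{Related work}
\label{sec:related}

Dwork, Naor, and Sahai introduced concurrent zero knowledge and observed that nested sessions make rewinding expensive \cite{DNS}. Richardson and Kilian gave protocols for $\NP$ with $n^{\varepsilon}$ rounds \cite{RK}. Kilian and Petrank reduced this to $\omega(\log^2n)$ \cite{KP}, and Prabhakaran, Rosen, and Sahai reduced it to $\omega(\log n)$ \cite{PRS}.

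Black-box lower bounds begin with Goldreich and Krawczyk, who excluded three messages for a single session \cite{GK}. In the concurrent setting, Kilian, Petrank, and Rackoff excluded four messages \cite{KPR}, and Rosen excluded seven \cite{Rosen}. The closest result to ours is the $\Omega(\log n/\log\log n)$ bound of Canetti, Kilian, Petrank, and Rosen \cite{CKPR}. Chung, Pass, and Tseng gave a simpler proof of that bound through the cost of simulating parallel sessions \cite{CPT}.

The restrictions to black-box and polynomial-time simulation both matter. Non-black-box simulation gives constant-round arguments for an a priori bounded number of sessions \cite{Barak}, and for unbounded concurrency under assumptions that include indistinguishability obfuscation \cite{CLP}. Constant-round protocols are also known with quasi-polynomial simulation \cite{PV}.

The comparison of root-start and local-reset access through reachability on a prefix tree is taken from Rege \cite{Rege}. That work concerns post-training of language models, and we use its viewpoint but none of its theorems.

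\section{Conclusion}
\label{sec:conclusion}

A black-box simulator for a hard language has to branch enough that no session it completes can be followed by a single rollout. When the verifier runs every timetable with halving gaps, this branching compounds across all scales of the prefix tree. With $O(\log n)$ rounds the cost exceeds every fixed polynomial in the number of sessions, so the round complexity achieved in \cite{PRS} is optimal.

\begin{thebibliography}{99}
\bibitem{Barak} B.~Barak. How to go beyond the black-box simulation barrier. \emph{FOCS}, 2001.
\bibitem{CKPR} R.~Canetti, J.~Kilian, E.~Petrank, and A.~Rosen. Black-box concurrent zero-knowledge requires (almost) logarithmically many rounds. \emph{SIAM Journal on Computing}, 32(1), 2002. Preliminary version in \emph{STOC}, 2001.
\bibitem{CLP} K.-M.~Chung, H.~Lin, and R.~Pass. Constant-round concurrent zero-knowledge from indistinguishability obfuscation. \emph{CRYPTO}, 2015.
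\bibitem{CPT} K.-M.~Chung, R.~Pass, and W.-L.~D.~Tseng. The knowledge tightness of parallel zero-knowledge. \emph{TCC}, 2012.
\bibitem{DNS} C.~Dwork, M.~Naor, and A.~Sahai. Concurrent zero-knowledge. \emph{STOC}, 1998.
\bibitem{GK} O.~Goldreich and H.~Krawczyk. On the composition of zero-knowledge proof systems. \emph{SIAM Journal on Computing}, 25(1), 1996.
\bibitem{KP} J.~Kilian and E.~Petrank. Concurrent and resettable zero-knowledge in poly-logarithmic rounds. \emph{STOC}, 2001.
\bibitem{KPR} J.~Kilian, E.~Petrank, and C.~Rackoff. Lower bounds for zero knowledge on the Internet. \emph{FOCS}, 1998.
\bibitem{Knuth} D.~E.~Knuth. Estimating the efficiency of backtrack programs. \emph{Mathematics of Computation}, 29, 1975.
\bibitem{PV} R.~Pass and M.~Venkitasubramaniam. On constant-round concurrent zero-knowledge. \emph{TCC}, 2008.
\bibitem{PRS} M.~Prabhakaran, A.~Rosen, and A.~Sahai. Concurrent zero knowledge with logarithmic round-complexity. \emph{FOCS}, 2002.
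\bibitem{Rege} A.~K.~Rege. The role of generator access in autoregressive post-training. arXiv:2604.04855, 2026.
\bibitem{RK} R.~Richardson and J.~Kilian. On the concurrent composition of zero-knowledge proofs. \emph{EUROCRYPT}, 1999.
\bibitem{Rosen} A.~Rosen. A note on the round-complexity of concurrent zero-knowledge. \emph{CRYPTO}, 2000.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:narrow}}
\label{app:narrow}

Throughout this appendix, $\cT$ reaches depth $T=2^h$, and the notation is that of Algorithm~\ref{alg:descent}.

\subsection{Basic properties of the descent}

\begin{lemma}
\label{lem:descent}
Algorithm~\ref{alg:descent} is well defined and stops with $J\le h$. For every $0\le j\le J$, the number $R_j\ge1$ is a power of two, $|u_j|\le\theta_j$, and $u_j$ reaches depth $\theta_j+R_j\le T$. Moreover,
\begin{align}
d_j&\ge(R_j/\ell_j)^\gamma\ge1 &&(0\le j\le J),\label{eq:skip}\\
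|W_j(\ell_j/2)|&\le2^\gamma d_j &&(0\le j<J),\label{eq:half}\\
|\cT|&\ge\prod_{j=0}^Jd_j.\label{eq:size}
\end{align}
\end{lemma}

\begin{proof}
The assertions about $u_j$, $\theta_j$, and $R_j$ hold for $j=0$. Suppose they hold for $j$. A path from $u_j$ to depth $\theta_j+R_j$ passes through depth $\theta_j+1$, so $W_j(\ell)$ is nonempty for every $\ell$ considered. If $\ell_j\ge2$, then $R_{j+1}=\ell_j/2\ge1$ is a power of two and $|u_{j+1}|=\theta_j+1\le\theta_{j+1}$. Since $u_{j+1}\in W_j(\ell_j)$, it reaches depth
\[
\theta_{j+1}+R_{j+1}=\theta_j+\ell_j\le\theta_j+R_j\le T.
\]
This proves the assertions for $j+1$. We have $R_{j+1}\le R_j/2$, and $R_j=1$ forces $\ell_j=1$. Hence $J\le h$.

By the choice of $\ell_j$, we have $d_j\ell_j^\gamma\ge|W_j(\ell)|\ell^\gamma$ for every $\ell$ considered. Taking $\ell=R_j$ gives \eqref{eq:skip}, and taking $\ell=\ell_j/2$ gives \eqref{eq:half}.

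Let $\size(u)$ be the number of nodes extending $u$. The nodes of $W_j(\ell_j)$ have equal depth, so their subtrees are disjoint, and all of them lie below $u_j$. Therefore $\size(u_j)\ge d_j\size(u_{j+1})$ for $j<J$, and $\size(u_J)\ge d_J$. Chaining these inequalities gives \eqref{eq:size}.
\end{proof}

\subsection{Timetables along the descent}

\begin{lemma}
\label{lem:block}
Let $j\ge0$ satisfy $j+k\le J$. Then $\tau:=(\theta_j,\dots,\theta_{j+k})$ is a timetable, and there is a non-leaf node $z$ of depth $\theta_{j+k}$ with
\[
\width(z,\tau)\le2^{\gamma k}\prod_{i=0}^{k-1}d_{j+i}.
\]
\end{lemma}

\begin{proof}
The gaps of $\tau$ are $R_{j+1},\dots,R_{j+k}$, which are strictly decreasing powers of two. Also $\theta_{j+k}\le T-R_{j+k}<T$. So $\tau$ is a timetable, with $t_i=\theta_{j+i}$.

Take a path from $u_{j+k}$ to depth $\theta_{j+k}+R_{j+k}$, and let $z$ be its node of depth $\theta_{j+k}$. This node is not a leaf, because $R_{j+k}\ge1$. It extends each of $u_j,\dots,u_{j+k}$. For $i\in[k]$ we have $|u_{j+i}|=\theta_{j+i-1}+1=a_i$, so $z_{\le a_i}=u_{j+i}$. In addition, $z_{\le a_0}$ extends $u_j$, because $|u_j|\le\theta_j=a_0$.

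Consequently, every $w\in A_i(z,\tau)$ extends $u_{j+i-1}$, has depth $\theta_{j+i-1}+1$, and reaches depth $\theta_{j+i}=\theta_{j+i-1}+\ell_{j+i-1}/2$. That is,
\[
A_i(z,\tau)\subseteq W_{j+i-1}(\ell_{j+i-1}/2).
\]
Apply \eqref{eq:half} and multiply over $i\in[k]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:narrow}}

\begin{proof}
Suppose that $\width(z,\tau)>2^h$ for every timetable $\tau$ and every non-leaf node $z$ of depth $t_k$. Put $D:=\prod_{j=0}^Jd_j$. We bound $D$ from below in two ways.

First, $\ell_j=2R_{j+1}$ for $j<J$, and $\ell_J=1$. The product of the ratios $R_j/\ell_j$ therefore telescopes to $R_0/2^J=2^{h-J}$. By \eqref{eq:skip},
\begin{equation}
D\ge2^{\gamma(h-J)}.\label{eq:short}
\end{equation}

Second, the indices $0,\dots,J-1$ contain $\lfloor J/k\rfloor$ disjoint blocks of $k$ consecutive indices. By Lemma~\ref{lem:block} and our supposition, the product of the $d_j$ over each block exceeds $2^{h-\gamma k}=2^{\gamma k}$. All remaining factors are at least $1$, so
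\begin{equation}
D\ge2^{\gamma k\lfloor J/k\rfloor}\ge2^{\gamma(J-k)}.\label{eq:long}
\end{equation}

Multiplying \eqref{eq:short} and \eqref{eq:long} gives $D^2\ge2^{\gamma(h-k)}$. By \eqref{eq:size},
\[
|\cT|\ge D\ge2^{\gamma(h-k)/2}=2^{h(h-k)/(4k)},
\]
which contradicts the hypothesis.
\end{proof}

\section{Proofs for Section~\ref{sec:rollout}}
\label{app:rollout}

Fix $x$, $Q$, and $\cA$ as in Theorem~\ref{thm:rollout}. We realize the random function $f$ by a table of independent uniform strings $\omega[j,s]$ and $g[j,s]$, where $j\in[Q]$ and $s$ ranges over the sessions. The table is drawn in advance, and the $j$th distinct prefix visited receives row $j$. Each new prefix receives a fresh uniform value, so the run has the same law as with a uniform $f$. Call this the \emph{ideal run}, and let $\cT$ be its final query tree.

\subsection{Every narrow path has an isolated session}

The sets $A_i(z,\tau)$ depend on the table, because $\cA$ is adaptive. We deal with this by a union bound over all the sets of rows they could occupy.

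\begin{lemma}
\label{lem:isolation}
With probability at least $1-2^{-h}$, the following holds in the ideal run. For every timetable $\tau$ and every $z\in\cT$ of depth $t_k$ with $\width(z,\tau)\le2^h$, some session with timetable $\tau$ is isolated along $z$.
\end{lemma}

\begin{proof}
A \emph{configuration} consists of pairwise disjoint sets $I_1,\dots,I_k\subseteq[Q]$ with $\prod_i|I_i|\le2^h$, together with distinguished elements $j_i\in I_i$. Each pair $(I_i,j_i)$ can be written as a list of $2^h$ entries from $[Q]\cup\{\text{blank}\}$, with $j_i$ first. We have $Q+1\le2^{h^2}$ and $k\le h$, and $h^3\le2^h$ since $h\ge10$. So the number of configurations is at most
\[
(Q+1)^{k2^h}\le2^{h^32^h}\le2^{4^h}.
\]

Fix a configuration and a timetable $\tau$, and put $e_i:=\lceil\log|I_i|\rceil+1$. Then $\sum_ie_i\le h+2k\le3h$, so $s=(\tau,e,c)$ is a session for each $c\in[2^{7h}]$. Say that $s$ \emph{fits} if, for all $i\in[k]$ and $j\in I_i$, the first $e_i$ bits of $g[j,s]$ are zero exactly when $j=j_i$. The sets $I_i$ are disjoint, so these conditions concern independent strings. Since $2^{e_i}\ge2|I_i|$, Bernoulli's inequality gives
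\[
\Pr[s\text{ fits}]=\prod_{i=1}^k2^{-e_i}\bigl(1-2^{-e_i}\bigr)^{|I_i|-1}\ge2^{-3h}\cdot2^{-k}\ge2^{-4h}.
\]
Different copies use independent strings. The probability that no copy fits is thus at most $\exp(-2^{7h}2^{-4h})=\exp(-8^h)$. By a union bound, every pair of a timetable and a configuration has a fitting session, except with probability
\[
4^h\cdot2^{4^h}\cdot\exp(-8^h)\le2^{-h}.
\]

This event depends on the table alone. Suppose it occurs, and let $(z,\tau)$ have width at most $2^h$. Let $I_i$ be the set of rows given to the nodes of $A_i(z,\tau)$, and let $j_i$ be the row of $z_{\le a_i}$. The depths $a_1,\dots,a_k$ are distinct, so this is a configuration. A session that fits it is isolated along $z$.
\end{proof}

\subsection{An isolated session has one transcript}

\begin{lemma}
\label{lem:chain}
Let $s$ be isolated along $z$, and let $m_1,\dots,m_k$ be its replies in $z$. If $p\in\cT$ extends $z_{\le t_0}$ and $s$ is active in round $i$ at $p$, then its replies in $p$ are $m_1,\dots,m_i$. If $z$ is not a leaf, then
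\[
V_{\omega(z_{\le t_0},s)}(m_1,\dots,m_k)=\mathsf{accept}.
\]
\end{lemma}

\begin{proof}
All gates of $s$ are open along $z$. So $s$ is active in round $k$ at $z$, and the replies $m_1,\dots,m_k$ exist.

We show by induction that $p_{\le a_j}=z_{\le a_j}$ for $0\le j\le i$. The case $j=0$ is the hypothesis. For $j\ge1$, put $w:=p_{\le a_j}$. This node extends $z_{\le a_{j-1}}$ by induction, and it reaches depth $t_j$ because $a_j\le t_j\le t_i=|p|$. Hence $w\in A_j(z,\tau)$. Gate $j$ is open at $w$, because $s$ is active at $p$. Isolation now forces $w=z_{\le a_j}$. The first $i$ replies lie in the first $a_i$ tokens, which proves the first claim.

If the value of $s$ at $z$ were $\mathsf{reject}$, then $V_f^*$ would halt at $z$, and $z$ would be a leaf.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rollout}}

\begin{proof}
Pad the list of sessions to length $2^{12h}$ with dummy entries. The prover $P^*$ chooses a uniform row $j^*\in[Q]$ and a uniform entry $s^*$ of the list, and gives up if $s^*$ is a dummy. It draws the whole table except for $\omega[j^*,s^*]$, receives $v_0$ from the real verifier, and emulates the ideal run.

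The missing entry is used only in line 4 of Algorithm~\ref{alg:verifier}, through requests for values $V_{\omega[j^*,s^*]}(m_1,\dots,m_i)$. The prover keeps the list of messages it has sent to the real verifier and treats a request as follows.
\begin{enumerate}
\item If $(m_1,\dots,m_i)$ is a prefix of that list, it reuses the recorded answer.
\item If $(m_1,\dots,m_i)$ extends the list by one message, it sends $m_i$. For $i<k$ it uses the real verifier's answer. For $i=k$ it stops.
\item Otherwise it gives up.
\end{enumerate}
In particular, $P^*$ never needs to learn the final decision. Its running time is as claimed.

For the analysis, complete the table by letting $\omega[j^*,s^*]$ be the coins of the real verifier. (If $s^*$ is a dummy, draw the whole table afresh.) For every value of $(j^*,s^*)$, the completed table is uniform. The ideal run on this table, with the same coins for $\cA$, is therefore independent of $(j^*,s^*)$. The emulation agrees with this ideal run until $P^*$ stops or gives up.

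Let $E$ be the event that the ideal run reaches depth $T$ and satisfies the conclusion of Lemma~\ref{lem:isolation}. Then $\Pr[E]\ge\pi(x)-2^{-h}$. On $E$, Theorem~\ref{thm:narrow} applies because $|\cT|\le Q$. It gives a timetable $\tau$ and a non-leaf node $z$ with $\width(z,\tau)\le2^h$, and some session $s$ with timetable $\tau$ is isolated along $z$. Select such a pair $(z,s)$ by a fixed rule that depends only on the ideal run, and let $j$ be the row of $z_{\le t_0}$. By independence,
\[
\Pr\bigl[E\text{ and }(j^*,s^*)=(j,s)\bigr]=\frac{\Pr[E]}{Q\,2^{12h}}.
\]

Suppose this event occurs. By Lemma~\ref{lem:chain}, every request is a prefix of the list $(m_1,\dots,m_k)$ of replies of $s$ in $z$. Ancestors are visited before descendants, so a request of length $i\ge1$ is preceded by one of length $i-1$. Hence $P^*$ never gives up. The full list is requested no later than the first visit to $z$. So $P^*$ sends $m_1,\dots,m_k$, and the real verifier accepts by Lemma~\ref{lem:chain}.
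\end{proof}

\section{Proofs for Section~\ref{sec:czk}}
\label{app:czk}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We take $n$ sufficiently large throughout, since finitely many inputs can be decided by a lookup table.

\emph{Parameters.} Put
\[
h:=\Bigl\lfloor\frac{\log N}{12}\Bigr\rfloor,\qquad T:=2^h,\qquad Q:=2^{12b(h+1)+h+6}.
\]
Then $h\to\infty$, both $T$ and $Q$ are polynomially bounded in $n$, and $2^{12h}\le N<2^{12(h+1)}$. In particular, $V_f^*$ is an $N$-session verifier. For $h\ge49$, the hypothesis on $k$ gives
\[
k\le\frac{h+1}{50(b+1)}\le\frac{h}{49(b+1)}.
\]
Once $11h>12b+6$, it follows that
\[
\frac{h(h-k)}{4k}\ge h\cdot\frac{49(b+1)-1}{4}\ge12(b+1)h>\log Q.
\]
So $h$, $k$, and $Q$ satisfy the hypotheses of Theorem~\ref{thm:rollout}.

\emph{The decision procedure.} Let $S$ be the simulator, with expected running time at most $r(n)$. The algorithm $\cA$ runs $S(x)$ and cuts it off if it tries to exceed $20r(n)$ steps or $20N^b$ queries. If $S$ outputs a transcript, $\cA$ submits the prover messages in that transcript as one more query. For every $x$ and $f$, the query tree has at most
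\[
(20N^b+1)(T+1)\le42N^bT\le Q
\]
nodes. The decision procedure carries out the ideal run of $\cA$ and accepts if the query tree reaches depth $T$. It runs in polynomial time and accepts with probability $\pi(x)$.

\emph{Inputs outside $L$.} The prover in Theorem~\ref{thm:rollout} is a single probabilistic polynomial-time machine. By soundness, it is accepted with probability at most $\nu(n)$ for some negligible $\nu$. Hence
\[
\pi(x)\le2^{-h}+Q\,2^{12h}\nu(n)\le\frac13.
\]

\emph{Inputs in $L$.} Encode prefixes injectively as elements of a binary field whose elements have polynomially many bits, enough to hold a value of $f$. Let $\mathcal F$ be the family of polynomials of degree less than $Q$ over this field, with outputs truncated to the required length. A uniform member of $\mathcal F$ is $Q$-wise independent. Any process that evaluates $f$ at no more than $Q$ points, even adaptively, thus has the same law under $f\sim\mathcal F$ as under a uniform $f$. This applies to the run of $\cA$. It also applies to the real interaction with the honest provers, which visits at most $T+1\le Q$ prefixes.

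In the real interaction the visited prefixes are distinct, so their values under a uniform $f$ are independent and uniform. Each session is then an honest execution of $(P,V)$, possibly cut short. The verifier halts before depth $T$ only if one of these executions is completed and rejected. By completeness and a union bound over at most $N$ sessions, the real interaction reaches depth $T$ with probability $1-o(1)$, on average over $f\sim\mathcal F$.

For $f\in\mathcal F$, let $D_f$ be the circuit that feeds the prover messages of a transcript to $V_f^*$ and outputs $1$ if the walk arrives at depth $T$. The sizes of $V_f^*$ and $D_f$ are bounded by one polynomial in $n$, for all $x$ and $f$. Definition~\ref{def:sim} therefore gives, for every $f\in\mathcal F$,
\[
\Pr\bigl[D_f(S^{V_f^*}(x))=1\bigr]\ge\Pr\bigl[\text{the real interaction with }V_f^*\text{ reaches depth }T\bigr]-\frac16.
\]
By Markov's inequality, $\cA$ cuts $S$ off with probability at most $1/20+1/20$. If $S$ is not cut off and $D_f$ accepts its output, then the last query of $\cA$ reaches depth $T$. Averaging over $f\sim\mathcal F$ yields
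\[
\pi(x)\ge1-o(1)-\frac16-\frac1{10}\ge\frac23.
\]
Thus $L\in\BPP$.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
For the first part, suppose that $k(n)\le C\log n$ for large $n$. Let $b\ge1$ be an integer exponent that works for all session bounds $n^a$. Choose an integer $a\ge600C(b+1)$ and apply Theorem~\ref{thm:main} with $N=n^a$. It gives $L\in\BPP$, a contradiction.

For the second part, take $N=n$. An expected polynomial-time simulator has query bound $n^b$ for some integer $b\ge1$. If $k=o(\log n)$, then $k\le\log n/(600(b+1))$ for large $n$, and Theorem~\ref{thm:main} again gives $L\in\BPP$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bound is the theorem of \cite{PRS} stated in Section~\ref{sec:czk}. If $\NP\subseteq\BPP$, then $\NP$ search problems can be solved in probabilistic polynomial time. A sender could then find two different openings of a perfectly hiding commitment, contradicting the binding property. So the $\NP$-complete language $L$ is not in $\BPP$, and Corollary~\ref{cor:rounds} applies.
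\end{proof}

\section{Extended discussion of related work}
\label{app:related}

Several parts of the reduction are inherited. Deriving the verifier's coins from a many-wise independent hash of the transcript, and planting a real verifier at a guessed position in the simulation, go back to Goldreich and Krawczyk \cite{GK}. Delaying an answer so that a rewinding must repeat other sessions is the idea behind the nested schedules of \cite{DNS,KPR}. Random aborts were used by Rosen \cite{Rosen}. Canetti, Kilian, Petrank, and Rosen combined aborts determined by an earlier prefix with many parallel copies and a rule that halts the whole interaction \cite{CKPR}. Chung, Pass, and Tseng isolated the resulting overhead for parallel sessions \cite{CPT}. The link between products of branching numbers, the probability that a random descent follows a path, and the size of a tree underlies Knuth's estimator \cite{Knuth}.

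An informal count shows where the factor $\log\log n$ disappears. The schedule of \cite{CKPR} places an equally long recursive copy of itself in each of about $k$ waiting periods. One level costs the simulator a factor $N^{\Theta(1/k)}$, and there is room for about $\log N/\log k$ levels. This gives a query exponent of order $\log N/(k\log k)$. Our timetables overlap instead of nesting, and Algorithm~\ref{alg:descent} selects among them after the query tree is known. The factor $N^{\Theta(1/k)}$ is then collected, on average, each time the remaining length is halved. There are $\Theta(\log N)$ halvings, which gives the exponent of order $\log N/k$ in Theorem~\ref{thm:main}.

\end{document}
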